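# Exact Error Rates for Learning an Unknown System From Any Input-by-Input Observation Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that wants to imitate an unknown system often has only indirect access to that system and to its own candidate models. Recent work decided when such a learner can stop making errors, for three noiseless kinds of access. We treat every kind of access, noisy or not, in which each input has its own oracle taken from a fixed family. We assume countable inputs, answers, and candidate pools, a bounded loss, and one candidate that fits the system at every input in a prescribed, possibly approximate, sense. Computation and the finite number of queries per round are unrestricted.

In the worst case over systems and pools, exactly one of three things happens: the total loss can be kept finite, it can be forced to diverge but made to grow arbitrarily slowly, or it can be forced to be linear at infinitely many horizons. Two games played at a single input decide the case. Their values equal the optimal upper limits of the per-round and average expected loss. We deduce that prediction from passive data requires the ability both to generate from the candidates and to test them, whenever empty and singleton output sets are allowed. We also consider sample-only access, when some candidate has the correct supports and is within a fixed positive divergence bound of the system. There, finitely many errors are achievable exactly when the divergence is of unbounded type, as Kullback–Leibler divergence is.

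## 1 Introduction

Scientific models are often black boxes to the people who use them. A simulator can be run, but it may not tell us whether a given trajectory is among those it could produce. A language model behind an interface returns samples. An assay tests a proposed molecule and is sometimes wrong. A learner that builds predictions from such models faces uncertainty about nature and about the models at the same time.

The paper *The Learnability of an Unknown System From Input-Output Data*, cited below as LUS, turns this situation into a game. A ground-truth map $\mathcal M_*$ assigns to each input $f$ a set $\mathcal M_*f$ of valid outputs, called its fiber. One of the candidates $\mathcal M_1,\mathcal M_2,\ldots$ equals $\mathcal M_*$. Each side is observed passively, actively, or by testing. For 81 combinations of goal, access, and fiber size, LUS determines whether one deterministic learner is eventually correct on every instance.

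That classification leaves open the question behind it. What property of a way of observing makes learning possible? A sampler or a noisy test is not in the table. And when errors cannot be eliminated, the table does not say whether they are rare or whether the learner is wrong most of the time.

We answer both questions for observations that are organized input by input. The answer depends on one construction. Start with the pairs consisting of a ground-truth oracle and a candidate oracle that fits it. Take the closure, which adds the pairs that finite observation cannot rule out. Append another fitting candidate, take the closure again, and continue. The resulting sets supply both an optimal learner and a matching adversary.

**Contribution and scope.** The main result is Theorem 1, which gives the trichotomy and two exact minimax formulas. It allows randomized learners and requires no continuity of the loss and no regularity of the families of oracles. Its lower bounds show that the infinitely many inputs, rounds, and candidates create no obstruction that is not already visible in finite lists of candidates at one input. The remaining results apply the same construction to identification and to specific kinds of access.

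### 1.1 Related work

LUS is the closest earlier work. We take from it the separation between ground-truth access and candidate access, the three inference goals, and the rule that the ground truth cannot be consulted between receiving an input and answering it. Its impossibility proofs use fresh inputs and temporary copies of the ground truth, and so does ours.

Gold (1967) and Angluin (1980) studied identification from positive examples. Kleinberg & Mullainathan (2024) showed that generation is possible for every countable family of infinite languages with membership queries. Our learner extends their chain of critical languages to observations that need not reveal sets at all. Li et al. (2026) characterize generation for arbitrary known families, and Joshi et al. (2025) study prompted prediction from correct demonstrations with a known reward class. Ganju et al. (2026), Panigrahi et al. (2026), and Strauss et al. (2026) allow infinitely many errors and study their frequency. In those settings the learner knows the family. Our errors come from its limited access to the candidates.

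Topological criteria are established tools in statistical inference (Dembo & Peres, 1994; Genin & Kelly, 2017). Rossegger et al. (2024) prove that an equivalence relation on a Polish space can be learned from arbitrary countable lists of noiselessly presented candidates exactly when it is $F_\sigma$. Our identification theorem is a counterpart for two noisy modes with a product structure. Their criterion does not decide prediction, which can succeed when identification fails.

We also use exponential weights (Freund & Schapire, 1997) in the manner of Blackwell's approachability argument (Blackwell, 1956), and we organize the adversary as a priority construction (Friedberg, 1957). Bousquet et al. (2021) prove a different trichotomy, for learning curves under i.i.d. labeled data.

### 1.2 Limitations and core assumptions

The same families of oracles are allowed at every input, and the adversary chooses from them separately at each input. The three classes of maps in LUS have this product form. If prior knowledge links different inputs, our upper bounds remain valid but our lower bounds may fail.

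The results are information-theoretic. Our learners may consult countable tables that depend on the problem and need not be computable. We give no bound on the number of queries or on the time before the asymptotic behavior begins. All rates are upper limits, so a linear lower bound concerns infinitely many horizons rather than every horizon.

### 1.3 Summary of results and main takeaways

Section 3 associates two numbers $0\le R\le V\le1$ with each problem.

| One-input values | Best worst-case behavior of the total loss |
|---|---|
| $V=0$ | Finite almost surely |
| $R=0<V$ | Divergent, but slower than any prescribed unbounded function |
| $R>0$ | Linear, with optimal long-run rate exactly $R$ |

Section 4 characterizes identification. Section 5 finds the weakest candidate access that supports prediction from passive data. Section 6 treats sample-only access. Section 7 computes the error rates for our versions of the 29 prediction and verification cases that LUS shows to be unsolvable.

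## 2 What counts as an observation?

Inputs range over $\mathcal X=\mathbb N=\{1,2,\ldots\}$, and answers range over a nonempty countable set $\mathcal A$. Queries and replies come from countable sets, which we encode by $\mathbb N$.

**Definition 1** (Sources and modes)**.** *A source is a sequence $s=(s_a)_{a\in\mathbb N}$ of probability distributions on $\mathbb N$. Each use of query $a$ returns an independent draw from $s_a$. An observation mode is a nonempty set whose elements each come with a source.*

A source is *deterministic* if every $s_a$ is a point mass. An enumeration is a deterministic source whose query $a$ returns its $a$th term. Samplers, noisy tests, and finite-precision measurements are also sources. Different elements of a mode may have the same source, so a mode can lose information.

We measure distance by
$$d(s,s')=\sum_{a,c\ge1}2^{-a-c}\,|s_a(c)-s'_a(c)|.$$
Each mode inherits this pseudometric, and finite products carry the maximum distance. Convergence means that each reply probability converges.

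**Definition 2** (Problems and instances)**.** *A problem consists of a ground-truth mode $P$, a candidate mode $Q$, a fit relation $D\subseteq P\times Q$, and a loss $\ell:P\times\mathcal A\to[0,1]$. Every $p\in P$ must belong to some pair in $D$.*

*An instance chooses entries $p_f\in P$ and $q_{j,f}\in Q$ for all inputs $f$ and indices $j\ge1$. Candidate $j$ fits if $(p_f,q_{j,f})\in D$ for every $f$. The instance is realizable if some candidate fits.*

For a distribution $\nu$ on $\mathcal A$, write $\ell(p,\nu)=\sum_g\nu(g)\ell(p,g)$.

**The learning game.** Round $t$ has four steps.

1. **Observation.** The learner makes finitely many adaptive queries to any entries of the instance.
2. **Input.** The adversary announces $f_t$.
3. **Consultation.** The learner makes finitely many further queries, to candidates only.
4. **Answer.** The learner outputs $g_t$ and incurs the unobserved loss $\ell_t=\ell(p_{f_t},g_t)$.

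The total loss after $N$ rounds is $\Lambda_N=\sum_{t\le N}\ell_t$.

**Standing assumptions.** A learner maps each finite transcript to a distribution over its next action. It knows the problem but not the instance. It must finish every round almost surely on every realizable instance and input sequence. The adversary fixes both in advance. Our upper-bound proofs also apply when $f_t$ depends on the transcript.

**Problems about fibers.** To express the games of LUS, let $\mathcal Y=\mathbb N$ and fix a family $\mathcal F$ of subsets of $\mathcal Y$. Give each element $x$ of $P$ and $Q$ a fiber $F(x)\in\mathcal F$, with every member of $\mathcal F$ represented in both modes. Let $D$ be equality of fibers. There are two losses.

- For *prediction*, $\mathcal A=\mathcal Y$. The loss is one if $F(p)\ne\emptyset$ and $g\notin F(p)$, and zero otherwise.
- For *verification*, $\mathcal A=\mathcal Y\cup\{\bot\}$. The loss is zero if $g\in F(p)$, or if $g=\bot$ and $F(p)=\emptyset$. Otherwise it is one.

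The three modes of LUS become deterministic sources.

- A *passive* source for $F$ is any sequence in $F\cup\{\#\}$ that includes every element of $F$. The symbol $\#$ is a pause.
- An *active* source is constantly $\bot$ for the empty set, cycles through an ordering of a nonempty finite set, and enumerates an infinite set without repetition.
- A *testing* source answers whether $g\in F$.

This rendering differs from LUS in a few conventions. Passive data arrive in one stream per input, with pauses. Candidate queries are allowed in Step 1. The learner need not name a candidate with its answer. Finally, prediction at an empty fiber has zero loss, whereas LUS forbids such an input.

## 3 How often must a learner be wrong?

For $z=(p,q_1,\ldots,q_n)$, write $z_{\le k}=(p,q_1,\ldots,q_k)$.

**Definition 3** (Chain sets)**.** *Set $T_0=P$. For $n\ge1$, let*
$$L_n=\{z\in P\times Q^n:\ z_{\le n-1}\in T_{n-1},\ (p,q_n)\in D\},\qquad T_n=\overline{L_n},$$
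*where the closure is taken in $P\times Q^n$.*

At a point of $L_n$, the last candidate fits and the earlier list cannot be refuted. For example, take all finite fibers, a passive ground truth, and active candidates. Then $T_n$ is given by $F(p)\subseteq F(q_n)\subseteq\cdots\subseteq F(q_1)$, which is the chain structure of Kleinberg & Mullainathan (2024).

Two properties follow directly from the definition and continuity of projections:
$$z\in T_n\ \Longrightarrow\ z_{\le k}\in T_k\ \text{ and }\ (p,q_k)\in\overline D\qquad(1\le k\le n),\tag{1}$$
$$(p,q_1,\ldots,q_k)\in L_k\ \Longrightarrow\ (p,q_1,\ldots,q_k,q_k)\in L_{k+1}.\tag{2}$$

For $z\in T_n$, define
$$\ell_k^+(z,\nu)=\inf_{\delta>0}\ \sup\{\ell(p',\nu):\ z'=(p',q')\in L_k,\ d(z',z_{\le k})<\delta\}.$$
This is the loss that the adversary can obtain by making the $k$th candidate fit through an arbitrarily small change.

**Definition 4** (One-input values)**.** *Let $\nu$ range over distributions on $\mathcal A$ and $\lambda$ over probability vectors of length $n$. Write $z=(p,q)\in P\times Q^n$, and use $\sup\emptyset=0$. Define*
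$$V=\sup_{n,\ b\in Q^n}\ \inf_{\delta>0,\ \nu}\ \sup\bigl\{\ell(p,\nu):\ d(q,b)<\delta,\ z_{\le k}\in L_k\text{ for some }1\le k\le n\bigr\},\tag{3}$$
$$R=\sup_{n,\ b\in Q^n,\ \lambda}\ \inf_{\delta>0,\ \nu}\ \sup\Bigl\{\sum_{k=1}^n\lambda_k\ell_k^+(z,\nu):\ d(q,b)<\delta,\ z\in T_n\Bigr\}.\tag{4}$$

In both games, the learner inspects a finite list $b$ to a precision of its choice and answers without seeing the ground truth. In (3), the adversary then chooses one candidate to be the fitting one. In (4), it must keep the entire list unrefuted, and it receives an average over the positions. For fixed $b,\delta,\nu$, every $\ell_k^+(z,\nu)$ in (4) is at most the inner supremum in (3). Hence $R\le V$.

**Theorem 1.** *Under the standing assumptions, every problem satisfies*
$$\min_{\text{learner}}\ \sup\ \limsup_{t\to\infty}\mathbb E\,\ell_t=V,\qquad \min_{\text{learner}}\ \sup\ \limsup_{N\to\infty}\frac{\mathbb E\,\Lambda_N}{N}=R,$$
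*where the suprema range over realizable instances and input sequences. Moreover, exactly one of the following cases holds. Each guarantee for a learner applies to all realizable instances and input sequences.*

1. *$V=0$. Some learner has finite total loss almost surely.*
2. *$R=0<V$. Every learner can be forced to have infinite total loss with positive probability. For every nondecreasing unbounded $\psi:\mathbb N\to(0,\infty)$, some learner has $\Lambda_N=o(\psi(N))$ almost surely.*
3. *$R>0$. For every $r<R$, every learner can be forced to have $\limsup_N\Lambda_N/N\ge r$ with positive probability. Some learner has $\limsup_N\Lambda_N/N\le R$ almost surely.*

*If all sources are deterministic, the theorem also holds for deterministic learners, with $\nu$ restricted to point masses in (3) and (4).*

In particular, no problem of this kind has an unavoidable growth order such as $\log N$ or $\sqrt N$ unless linear growth is also unavoidable.

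**Proof idea. The learner:** Go through the candidates in order, keeping each one that extends the current list inside the sets $T_n$. A fitting candidate can always be appended, so it eventually occupies a fixed position. Playing game (3) on the list attains $V$. To attain $R$, play game (4) with exponential weights on the positions and inspect the ground truth afterward. The inspection either refutes the list or bounds the loss for every position that could be the fitting one.

**The adversary:** Repeatedly place a difficult list at a fresh input. After a block of rounds, make one position fit by changes too small to affect the past appreciably, and replace all later positions by new candidates. The earliest position used infinitely often becomes a fitting candidate in the limit. The losses obtained at that position are eventually never undone.

The proof is in Appendices A and B. The middle case occurs even with two outputs.

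**Example** (Arbitrarily slow divergence)**.** Consider prediction with fibers $\{1\}$, $\{2\}$, and $\{1,2\}$. The ground truth is enumerated without pauses, with repetitions allowed. Each candidate offers a passive stream and an exact test for the output $1$.

Let $b_1$ have fiber $\{1\}$ and $b_2$ have fiber $\{2\}$. Then $(111\cdots,b_1)\in L_1$. Also $(222\cdots,b_1)\in T_1$, since finite observations of both sources extend to the fiber $\{1,2\}$. Thus $(222\cdots,b_1,b_2)\in L_2$. These two points require different answers, so $V\ge1/2$.

Now take any list in game (4), and choose $\delta$ to fix its test results. If all tests are positive, answer $1$. If some test is negative, (1) forces $p=222\cdots$ at every relevant point of $T_n$. The answer $2$ is then correct throughout a neighborhood of $p$. In both cases every $\ell_k^+$ vanishes, so $R=0$.

## 4 When can we identify a fitting candidate?

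In the identification game, the learner makes finitely many queries in each round and then names a candidate. Identification is *universally solvable* if one learner, on every realizable instance, almost surely names a fitting candidate in all but finitely many rounds.

**Theorem 2.** *Under the standing assumptions, identification is universally solvable if and only if $D$ is closed in $P\times Q$.*

**Proof idea.** If $D$ is closed, the first entry of the learner's list eventually fits. Otherwise the adversary can make the first candidate fail at one input, wait for the learner to abandon it, and then repair it by an arbitrarily small change. This can be repeated forever.

The proof is in Appendix C. Thus identification asks that the first closure add no points. Prediction only asks that the points added by repeated closure admit compatible answers.

## 5 Which access to the candidates does passive data require?

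Active access provides a valid output, and testing evaluates a proposed one. Could some other interface support prediction while providing less than these two abilities? We show that it cannot.

A candidate mode *supplies a generator* if, for every $\varepsilon>0$, a procedure querying one source $q$ returns a member of $F(q)$ with probability at least $1-\varepsilon$ whenever $F(q)\ne\emptyset$. It *supplies a tester* if, for every $\varepsilon>0$ and $g$, such a procedure decides whether $g\in F(q)$ with probability at least $1-\varepsilon$ whenever $F(q)\ne\emptyset$. Both procedures must halt almost surely on every $q\in Q$.

**Theorem 3.** *Under the standing assumptions, consider prediction for a family of fibers containing the empty set and all singletons. Let the ground truth be passive and the candidate mode be arbitrary. If the candidate mode supplies both a generator and a tester, then $V=0$. Otherwise $R\ge1/2$.*

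**Proof idea.** With both abilities, each candidate proposes an answer and earlier candidates check it. Without a tester, there is a candidate $b$ and an output $g$ whose membership remains ambiguous. Put a candidate with fiber $\{g\}$ after $b$. Either could be the fitting one, so both using $g$ and avoiding $g$ can be punished.

The proof is in Appendix D. Theorem 3 gives a converse to the use of membership queries in critical-language algorithms, for prompted prediction with input-by-input access.

## 6 When are samples enough?

Suppose that the ground truth and the candidates can only be sampled. Thus $P$ and $Q$ both consist of all distributions on $\mathcal Y=\mathbb N$, and every query returns a fresh draw. An answer is valid when the ground truth could have produced it, so $\ell(p,g)=\mathbf 1[p(g)=0]$. Sampling does not supply a tester, since an unseen output may have very small positive probability. We ask which guarantees about the probabilities can make up for this.

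Let $\varphi:(0,\infty)\to[0,\infty)$ be convex with $\varphi(1)=0$. Put $\varphi_0=\lim_{x\downarrow0}\varphi(x)$ and $\varphi_\infty=\lim_{x\to\infty}\varphi(x)/x$. The associated divergence is
$$\mathsf D_\varphi(p\Vert q)=\sum_g q(g)\,\varphi\bigl(p(g)/q(g)\bigr),$$
with $\varphi(0)=\varphi_0$, with the term $p(g)\varphi_\infty$ when $q(g)=0$, and with $0\cdot\infty=0$. For $0<\beta<\infty$, use the fit relation
$$D=\{(p,q):\ \operatorname{supp}p=\operatorname{supp}q,\ \ \mathsf D_\varphi(p\Vert q)\le\beta\}.$$

**Theorem 4.** *Under the standing assumptions, this sample-only problem has the following dichotomy.*

1. *If $\varphi_0+\varphi_\infty=\infty$, then $V=0$ for every $\beta\in(0,\infty)$.*
2. *If $c=\varphi_0+\varphi_\infty<\infty$, then $R\ge(\lfloor c/\beta\rfloor+2)^{-2}>0$ for every $\beta\in(0,\infty)$.*

**Proof idea.** If $\varphi_\infty=\infty$, every candidate in an unrefuted list covers the support of one common distribution, so the candidates share an output. If $\varphi_0=\infty$, the first candidate already has only valid outputs. A bounded divergence lets each candidate omit a small amount of mass. A long enough list can then have no common output.

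The proof is in Appendix E. Any finite bound on Kullback–Leibler divergence, in either direction, therefore permits finitely many invalid answers. No positive bound on total variation, squared Hellinger distance, or Jensen–Shannon divergence does, however small it is.

Appendix E also shows that, for total variation, lists with $n\beta<1$ contribute zero to (3). Consequently, no fixed bound on the list length would give a valid version of Theorem 1.

## 7 How many errors do the unsolvable cases force?

LUS finds 29 unsolvable prediction and verification cases. Twenty-four have passive or testing candidates and either finite or possibly infinite fibers. Four have active candidates, possibly infinite fibers, and a passive or active ground truth. The last is verification with finite fibers, a passive ground truth, and active candidates.

**Corollary 5.** *In the formulation of Section 2, the first 28 of these cases have $V=R=1$. The last has $V=R=1/2$.*

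**Proof idea.** In the first group, a valid output can be hidden beyond any finite inspection. In the second, arbitrarily many disjoint enumerations can remain unrefuted together. In the last case, the possible fibers are nested, so only the choice between empty and nonempty is uncertain.

The calculations are in Appendix F. In 28 cases, even a randomized learner cannot guarantee that its expected fraction of correct answers stays above any fixed positive constant in the long run.

## 8 Conclusion

For input-by-input observations and realizable countable pools, worst-case asymptotic performance is determined by repeatedly appending a fitting candidate and taking a closure. The same sets give an optimal learner and a matching adversary, with or without noise. To assess a new way of collecting data or consulting models, one can therefore evaluate two games at a single input. Finding comparable formulas when different inputs are coupled, or when queries are limited, remains open here.

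## A Proof of the upper bounds in Theorem 1

**Part I: Estimating sources.** Fix $r,\eta>0$ and choose $K$ with $2^{1-K}\le r/2$. Estimate $s_a(c)$ by empirical frequencies for $a,c\le K$, and by zero elsewhere. By Chebyshev's inequality, a fixed number of queries gives an array $\hat s$ with $d(\hat s,s)\le r$ with probability at least $1-\eta$. A union bound gives the same guarantee for a finite tuple $x$ of entries.

An *$(r,\eta)$-scan* of $x$ returns the set $B$ of tuples, in the relevant product of modes, within distance at most $r$ of this estimate. The set $B$ is closed and has diameter at most $2r$. Call the scan *correct* if $x\in B$.

To *refine $x$ with budget $\eta$* is to perform $(2^{-i},\eta2^{-i})$-scans for $i=1,2,\ldots$ until a specified stopping condition holds. With probability at least $1-\eta$, all these scans are correct. If every correct scan of sufficiently small radius meets the condition, refinement stops almost surely. Indeed, for large $i$, the probability of continuing past step $i$ is at most $\eta2^{-i}$.

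The failure probabilities used by each learner below are summable. By Borel–Cantelli, almost surely all scans are correct from some round on.

**Part II: Finding a chain.** Define $\operatorname{Chain}(m)$ as follows. For each $f\le m$, take a $(2^{-m},2^{-m}/m)$-scan $B_f$ of $(p_f,q_{1,f},\ldots,q_{m,f})$. Start with the empty list and consider $j=1,\ldots,m$ in order. Append $j$ if the extended list $(i_1,\ldots,i_n)$ passes this test: every $B_f$ contains a point whose coordinates $(p,q_{i_1},\ldots,q_{i_n})$ lie in $T_n$.

**Lemma 6.** *On a realizable instance, there is a list $C_*=(i_1,\ldots,i_\kappa)$ such that*
$$(p_f,q_{i_1,f},\ldots,q_{i_\kappa,f})\in L_\kappa\quad\text{for every }f,\tag{5}$$
*and, almost surely, $\operatorname{Chain}(m)$ begins with $C_*$ for all large $m$.*

*Proof.* Let $j_*$ be the least fitting index. Run the same greedy procedure on $1,\ldots,j_*$ with the exact test that the true tuple belongs to $T_n$ at every input. Just before $j_*$ is considered, the current tuple lies in the appropriate set $T_{\kappa-1}$ at every input. Since $j_*$ fits, it is appended and (5) holds.

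Consider any list tested in this finite procedure. If it passes the exact test, it passes the scanned test whenever the scans are correct. If it fails, its tuple at some input $f$ has positive distance from the closed set $T_n$. It then fails every correct scanned test for which $m\ge f$ and $2^{1-m}$ is smaller than that distance. The two procedures therefore eventually agree through index $j_*$. $\square$

Both learners below answer by drawing from a distribution $\nu_t$. Write $\mu_t=\ell(p_{f_t},\nu_t)$ for the conditional mean of $\ell_t$ just before the draw. Then
$$\sum_t\ell_t\,\mathbf 1[\mu_t\le2^{1-t}]<\infty\quad\text{almost surely},\tag{6}$$
because the sum has expectation at most $2$. When a learner's list is empty, it gives a fixed answer and skips the other operations. When several distributions meet a stopping condition, it uses a choice fixed in advance for that transcript.

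**Part III: Attaining $V$.** In Step 1 of round $t$, compute $\operatorname{Chain}(t)=(i_1,\ldots,i_n)$. On receiving $f_t$, refine $b=(q_{i_1,f_t},\ldots,q_{i_n,f_t})$ with budget $2^{-t}$. Stop at a scan $B$ for which some $\nu$ satisfies
$$\ell(p,\nu)\le V+2^{-t}\quad\text{whenever }q\in B\text{ and }(p,q)_{\le k}\in L_k\text{ for some }k\le n.$$
By (3), every sufficiently small correct scan qualifies. Answer with $\nu_t=\nu$.

Lemma 6 gives $\mu_t\le V+2^{-t}$ for all large $t$, almost surely. The reverse Fatou lemma gives $\limsup_t\mathbb E\ell_t\le V$. If $V=0$, then (6) gives finite total loss.

**Part IV: Attaining $R$.** Divide time into epochs $[t_m,t_{m+1})$, with $t_1=1$, and choose learning rates $\gamma_m\in[0,1]$. We specify both below. At the start of epoch $m$, set $C=\operatorname{Chain}(m)$. Keep a score $S_k$ for each position of $C$. Reset the scores to zero at the start of an epoch and whenever $C$ changes.

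In round $t$ of epoch $m$, let $n=|C|$ and $\varepsilon_t=2^{-t}/m$. Set $\lambda_k$ proportional to $e^{\gamma_mS_k}$, and let $b\in Q^n$ be the listed candidates' entries at $f_t$.

*Answer.* Refine $b$ with budget $2^{-t}$ until, for the current scan $B$, some $\nu$ satisfies
$$\sum_k\lambda_k\ell_k^+(z,\nu)\le R+\varepsilon_t\quad\text{for all }z\in Z:=\{(p,q)\in T_n:q\in B\}.\tag{7}$$
This stops almost surely by (4). Answer with $\nu_t=\nu$.

*Inspection.* At the beginning of the next round, before any new chain is computed, refine $x=(p_{f_t},b)$ with budget $2^{-t}$. For each scan $B'$, put
$$u_k=\sup\{\ell(p',\nu_t):\ z'=(p',q')\in B',\ z'_{\le k}\in L_k\}.$$
If $B'\cap Z=\emptyset$, stop, declare an *alarm*, and delete the last entry of $C$. Otherwise, if $\sum_k\lambda_ku_k\le R+2\varepsilon_t$, stop and add $u_k$ to each $S_k$.

The inspection stops almost surely, even if $B$ was incorrect. If $x\notin Z$, small correct scans miss the closed set $Z$. If $x\in Z$, small correct scans give $u_k\le\ell_k^+(x,\nu_t)+\varepsilon_t$ for all $k$, and (7) applies.

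Consider an epoch in which all scans are correct and $\operatorname{Chain}(m)$ begins with $C_*$. Almost surely, all late epochs have these properties. No alarm can occur while $C=C_*$, because (5) then gives $x\in Z\cap B'$. Hence $C$ begins with $C_*$ throughout the epoch. There are at most $m$ alarms. In every other round, $x\in B'$ and $x_{\le\kappa}\in L_\kappa$, so
$$\mu_t\le u_\kappa,\qquad \sum_k\lambda_ku_k\le R+2\varepsilon_t.\tag{8}$$

*The linear rate.* Take $t_m=2^{m-1}$ and $\gamma_m=1/m$. Let $W=\sum_ke^{\gamma_mS_k}$. Since $e^v\le1+v+v^2$ on $[0,1]$, each score update increases $\ln W$ by at most $\gamma_m\sum_k\lambda_ku_k+\gamma_m^2$. After a reset $W\le m$, and always $W\ge e^{\gamma_mS_\kappa}$. Over any run of non-alarm rounds following a reset, (8) therefore gives
$$\sum_t\mu_t\le m\ln m+\sum_t\left(R+2\varepsilon_t+\frac1m\right).$$
Epoch $m$ has at most $m+1$ such runs, and only $O(\log N)$ epochs begin by round $N$. Summing, and charging one for each alarm, gives $\limsup_NN^{-1}\sum_{t\le N}\mu_t\le R$ almost surely. The strong law for the bounded martingale differences $\ell_t-\mu_t$ gives the same bound for $\Lambda_N/N$. Reverse Fatou gives it in expectation.

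*Arbitrarily slow growth.* Suppose $R=0$. Take $\gamma_m=0$, so the weights are uniform, and choose increasing $t_m$ with $\psi(t_m)\ge m^3$ for $m\ge2$. By (8), every late non-alarm round has $\mu_t\le2n\varepsilon_t\le2^{1-t}$. These rounds have finite total loss by (6). There are at most $m^2$ alarms through epoch $m$. For $N$ in that epoch,
$$\Lambda_N\le O(1)+m^2=o(\psi(N))$$
almost surely.

If the sources are deterministic and $\nu$ is restricted to point masses, these learners are deterministic. $\square$

## B Proof of the lower bounds in Theorem 1

Fix a learner. A lower bound of zero needs no proof, so we treat the following two cases together.

*Case V.* Fix $0\le\theta<V$. By (3), there are $n$ and $b\in Q^n$ such that, for every $\delta$ and $\nu$, some $z=(p,q)$ and $k\le n$ satisfy
$$d(q,b)<\delta,\qquad z_{\le k}\in L_k,\qquad \ell(p,\nu)>\theta.\tag{9}$$

*Case R.* Fix $0\le\theta<R$. By (4), there are $n$, $b\in Q^n$, and $\lambda$ such that, for every $\delta$ and $\nu$, some $z=(p,q)$ satisfies
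$$d(q,b)<\delta,\qquad z\in T_n,\qquad \sum_k\lambda_k\ell_k^+(z,\nu)>\theta.\tag{10}$$

We construct one fixed instance and input sequence. The construction uses the learner's probabilities and never its realized random choices.

**Part I: The state of the construction.** For a finite transcript $h$ with prescribed inputs, let $\Pr_I(h)$ be its probability on instance $I$. This is a finite product of action probabilities and reply probabilities. It is therefore a continuous function of the finitely many entries queried in $h$, whether or not $I$ is realizable.

A *constraint* is an open set of instances that depends on a specified finite set of entries, called its *support*. We modify a current instance while keeping it inside all constraints imposed so far. Only finitely many have been imposed at any time, so sufficiently small changes preserve them.

Fix $(p^0,q^0)\in D$. Initially all ground-truth entries are $p^0$ and all candidate entries are $q^0$. We maintain distinct *working indices* $i_1,\ldots,i_n$, initially $1,\ldots,n$, and write
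$$z(f)=(p_f,q_{i_1,f},\ldots,q_{i_n,f}).$$
An index is *new* if it has not been selected before for any role and occurs in no support. Each input has a *level* $\operatorname{lev}(f)$, initially $1$.

Rounds are grouped into blocks. In Case V each block has one round. In Case R, block $s$ is nonempty and has at least $s$ times as many rounds as all earlier blocks together. Between blocks we maintain
$$z(f)_{\le k}\in L_k\quad\text{for every }f\text{ and every }k\text{ with }\operatorname{lev}(f)\le k\le n.\tag{11}$$
This holds initially by (2).

**Part II: Constructing round $t$.** First select a new index as a spare candidate, and redefine its entries so that it fits the current ground truth. The instance is now realizable.

The learner finishes Step 1 of round $t$ almost surely. Choose finitely many transcripts up to that moment with total probability greater than $1-2^{-t}$. Choose an input $f_t$ that differs from $f_1,\ldots,f_{t-1}$, is queried in none of these transcripts, and occurs in no earlier support. Set the working candidates' entries at $f_t$ equal to $b$. Call the resulting instance $I_t$.

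The spare still fits in $I_t$, and the chosen transcripts have unchanged probabilities. Hence there is a finite set $\mathcal H_t$ of their continuations to the end of round $t$, with input $f_t$, whose total probability exceeds $1-2^{-t}$. None of these continuations queries $p_{f_t}$, because Step 3 permits only candidate queries.

Let $\nu_t$ be the law of $g_t$ on $I_t$. Impose the constraint
$$O_t=\Bigl\{I:\ \sum_{h\in\mathcal H_t}\min\{\Pr\nolimits_I(h),\Pr\nolimits_{I_t}(h)\}>1-2^{-t}\Bigr\}.$$
It contains $I_t$, and its support does not contain $p_{f_t}$. Since losses lie in $[0,1]$, every realizable $I\in O_t$ satisfies
$$\mathbb E_I\,\ell(p,g_t)\ge\ell(p,\nu_t)-2^{-t}\quad\text{for every }p\in P.\tag{12}$$

Apply (9) or (10) to $\nu_t$, with $\delta$ small enough that replacing $b$ by any point within distance $\delta$ preserves $O_t$. Let $z^t$ be the resulting point, and set $z(f_t)=z^t$. The change to $p_{f_t}$ may be large, but no constraint depends on that entry yet.

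**Part III: Ending a block.** In Case V, let $k$ be the position supplied by (9). In Case R, averaging (10) shows that some $k$ has average $\ell_k^+(z^t,\nu_t)$ greater than $\theta$ over the block. Call this $k$ the *level of the block*. Make the following changes, taking each perturbation small enough to preserve all constraints.

1. In Case R, for each round $t$ of the block, replace $z(f_t)_{\le k}$ by a nearby point of $L_k$ for which
$$\ell(p_{f_t},\nu_t)\ge\ell_k^+(z^t,\nu_t)-2^{-t}.$$
Such points exist by (1) and the definition of $\ell_k^+$. In Case V the tuple is already in $L_k$, and we leave it unchanged. In both cases set $\operatorname{lev}(f_t)=k$.
2. For each input $f$ from an earlier block with $\operatorname{lev}(f)>k$, replace $z(f)_{\le k}$ by a nearby point of $L_k$, and set $\operatorname{lev}(f)=k$. This is possible because (11) and (1) give $z(f)_{\le k}\in T_k$. There are finitely many such inputs.
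3. Replace $i_{k+1},\ldots,i_n$ by distinct new indices. Make each of these candidates a copy of candidate $i_k$ at every input.

Every input now has level at most $k$. Condition (11) holds through position $k$, by the first two changes or by the previous invariant. It holds at later positions by (2). In particular, candidate $i_k$ fits at the end of the block.

**Part IV: Passing to the limit.** Each index is selected as new at most once. Apart from that event, its entry at $f$ changes only during the block in which $f$ is announced or when $\operatorname{lev}(f)$ subsequently decreases. The entry $p_f$ also changes only on those two kinds of occasion. Thus every entry is eventually constant. The final entries define an instance $I_\infty$. It satisfies every $O_t$, since each constraint has finite support.

Let $\kappa$ be the least number that is the level of infinitely many blocks. After finitely many blocks, no block has level below $\kappa$, so $i_\kappa$ never changes again. Call the subsequent blocks of level $\kappa$ *permanent*.

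Candidate $i_\kappa$ fits at the end of every permanent block. At each input, its entry and the ground-truth entry are eventually constant. Their final pair therefore belongs to $D$, and $I_\infty$ is realizable.

If $t$ belongs to a permanent block, then $p_{f_t}$ never changes after that block. In Case V, (9) and (12) give $\mathbb E_{I_\infty}\ell_t>\theta-2^{-t}$ for infinitely many $t$. In Case R, if permanent block $s$ ends at round $N$, then
$$\mathbb E_{I_\infty}\Lambda_N\ge\frac{s}{s+1}\,\theta N-2.$$
Since $\theta$ was arbitrary, both minimax lower bounds follow.

Almost surely finite total loss would imply $\ell_t\to0$ almost surely, and hence $\mathbb E\ell_t\to0$. It is therefore not guaranteed when $V>0$. Likewise, reverse Fatou gives $\mathbb E\limsup_N\Lambda_N/N\ge\theta$ in Case R, so this upper limit is at least $\theta$ with positive probability.

Finally, if the sources and the learner are deterministic, each $\nu_t$ is a point mass. The construction then needs (9) and (10) only for point masses. This completes the proof of Theorem 1. $\square$

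## C Proof of the identification theorem

**Part I: A closed relation suffices.** If $D$ is closed, then $T_1=D$. By (1) and Lemma 6, the first entry of $\operatorname{Chain}(t)$ is almost surely a fitting candidate for all large $t$.

**Part II: A closed relation is necessary.** Take $(p',q')\in\overline D\setminus D$, and choose $q''$ with $(p',q'')\in D$. Suppose a universal learner exists. Start with all ground-truth entries equal to $p'$ and all candidate entries equal to $q''$. Use constraints and new indices as in Appendix B, reserving index $1$.

At stage $s$, choose an unused input $f$ outside all supports and set $q_{1,f}=q'$. Make a new candidate fit. Candidate $1$ does not fit this realizable instance. There are therefore a round $t>s$ and finitely many transcripts through that round, of total probability greater than $1/2$, whose last outputs differ from $1$. Impose the constraint that their total probability remains greater than $1/2$. Let $J$ be the finite set of their last outputs.

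Move $(p_f,q_{1,f})$ to a nearby point of $D$, preserving the constraints. At another unused input $f'$ outside all supports, set $q_{j,f'}=q'$ for every $j\in J$. Never select these indices as new afterward. Since $p_{f'}=p'$, none of them will fit again.

Every entry is eventually constant, and candidate $1$ fits the limiting instance. On that instance the learner errs with probability greater than $1/2$ at infinitely many rounds. Almost sure eventual success would make the error probability tend to zero, a contradiction. $\square$

## D Proof of the generator and tester theorem

Consider two local properties of $Q$.

- **(T)** For every $b\in Q$ and $g\in\mathcal Y$, all nonempty fibers in some neighborhood of $b$ agree on whether they contain $g$.
- **(G)** For every $b\in Q$, there is a $g$ contained in all nonempty fibers in some neighborhood of $b$.

**Part I: The two procedures exist exactly when (T) and (G) hold.** If the properties hold, refine the source with budget $\varepsilon$ until the nonempty fibers in the scan agree on the requested membership, or have a common element. This gives a tester and a generator.

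Conversely, run a tester with error bound $1/4$ at $b$. It halts almost surely, even if $F(b)$ is empty. Some verdict is returned on finitely many transcripts of total probability greater than $1/3$. The same inequality holds in a neighborhood of $b$. That verdict must be correct for every nonempty fiber there, which proves (T).

Now run a generator with error bound $1/4$ at $b$. By the same continuity argument, there is a finite set $G$ that contains its output with probability greater than $1/2$ throughout a neighborhood. Every nonempty fiber there meets $G$. By (T), all nonempty fibers in a smaller neighborhood have the same intersection with $G$. This proves (G).

**Part II: (T) and (G) imply $V=0$.** Fix $b\in Q^n$, and let $g_i$ be supplied by (G) at $b_i$. Choose $\delta$ so that, for each $i$, the nonempty fibers within distance less than $\delta$ of $b_i$ contain $g_i$ and agree on each of $g_1,\ldots,g_n$.

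Call $(z,k)$ *relevant* if $z=(p,q)$ has $d(q,b)<\delta$, $z_{\le k}\in L_k$, and $F(p)\ne\emptyset$. If no pair is relevant, every answer has zero loss in (3). Otherwise choose a relevant pair $(z,m)$ with $m$ as large as possible. Then $g_m\in F(q_m)=F(p)$.

For $i\le m$, (1) gives $(p,q_i)\in\overline D$. The output $g_m$ occurs at a finite position in the passive stream $p$. Hence some nearby $(p',q')\in D$ has $g_m\in F(p')=F(q')$ and $d(q',b_i)<\delta$. All nonempty fibers in this neighborhood of $b_i$ therefore contain $g_m$. It follows that $g_m$ is correct for every relevant pair.

**Part III: Failure of (T) implies $R\ge1/2$.** There are $b\in Q$ and $g$ such that every neighborhood of $b$ contains a fiber containing $g$ and a nonempty fiber omitting $g$. Choose $c\in Q$ with $F(c)=\{g\}$. Let $p^m$ be a passive stream for $\{g\}$ that begins with $m$ pauses, and let $p^\infty$ consist entirely of pauses.

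Every finite prefix of $p^m$ extends to a stream for any fiber containing $g$. Thus $(p^m,b)\in T_1$ and $(p^m,b,c)\in L_2$. Their limit $z=(p^\infty,b,c)$ belongs to $T_2$ and satisfies $\ell_2^+(z,\nu)\ge1-\nu(g)$.

Long-delayed streams for the nearby nonempty fibers that omit $g$ give $\ell_1^+(z,\nu)\ge\nu(g)$. Taking the list $(b,c)$ and equal weights in (4) proves $R\ge1/2$.

**Part IV: If (T) holds and (G) fails, then $R=1$.** Suppose (G) fails at $b$. Every neighborhood of $b$ contains a nonempty fiber. By (T), each fixed finite set of outputs is missed by all sufficiently close nonempty fibers. Given $\nu$, choose such a finite set with mass greater than $1-\varepsilon$. There are then pairs $(p,q)\in D$, with $q$ arbitrarily close to $b$, for which $\ell(p,\nu)>1-\varepsilon$. Taking $n=1$ in (4) gives $R=1$. $\square$

## E Proof of the sample-only theorem

On distributions over $\mathbb N$, convergence in $d$ is equivalent to convergence in total variation, by Scheffé's lemma. Each summand of $\mathsf D_\varphi$ is nonnegative and lower semicontinuous. Fatou's lemma shows that $\mathsf D_\varphi$ is lower semicontinuous. By (1),
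$$z\in T_k\quad\Longrightarrow\quad \mathsf D_\varphi(p\Vert q_i)\le\beta\quad\text{for all }i\le k.\tag{13}$$

**Part I: $\varphi_0=\infty$.** Finite divergence implies $\operatorname{supp}q_1\subseteq\operatorname{supp}p$. Given a list $b$, choose $g\in\operatorname{supp}b_1$. Choose $\delta$ so that $q_1(g)>0$ whenever $d(q,b)<\delta$. By (13), $g$ has zero loss at every point considered in (3).

**Part II: $\varphi_\infty=\infty$.** Fix $b\in Q^n$. Let $m$ be the largest $k\le n$ for which there are points $z=(p,q)$ with $z_{\le k}\in L_k$ and $q$ arbitrarily close to $b$. The value $k=1$ qualifies, by taking $p=b_1$. Choose such a sequence $(p^r,q^r)$ for position $m$, with $q^r\to b$.

Put $c_K=\inf_{x\ge K}\varphi(x)/x$, so that $c_K\to\infty$. Separate the outputs according to whether $p^r(g)\le Kq_1^r(g)$. For large $K$, (13) gives
$$p^r(A)\le Kq_1^r(A)+\beta/c_K\quad\text{for every }A\subseteq\mathbb N.$$
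The convergent sequence $(q_1^r)$ is tight, so $(p^r)$ is tight as well. A subsequence converges to a probability distribution $p^\infty$. Lower semicontinuity gives $\mathsf D_\varphi(p^\infty\Vert b_i)\le\beta$ for every $i\le m$. Since $\varphi_\infty=\infty$, any $g\in\operatorname{supp}p^\infty$ has $b_i(g)>0$ for all $i\le m$.

Choose $\delta$ so that $d(q,b)<\delta$ implies $q_i(g)>0$ for these $i$, and so that no position greater than $m$ occurs in (3). At every remaining point, $\operatorname{supp}p=\operatorname{supp}q_k$ for some $k\le m$. The answer $g$ has zero loss, so $V=0$.

**Part III: $c=\varphi_0+\varphi_\infty<\infty$.** Convexity gives $\varphi(x)\le\varphi_0(1-x)$ for $x\le1$ and $\varphi(x)\le\varphi_\infty(x-1)$ for $x\ge1$. Summing yields the standard bound $\mathsf D_\varphi\le c\operatorname{TV}$.

Let $n=\lfloor c/\beta\rfloor+2$. We claim that every tuple $(p,q_1,\ldots,q_k)$ supported in $\{1,\ldots,n\}$, with $c\operatorname{TV}(p,q_i)<\beta$ for all $i$, belongs to $T_k$. This holds for $k=0$. For the inductive step, mix a small amount of the uniform distribution into $p$ and $q_k$. Their supports become equal and the strict inequalities persist. By induction, the perturbed tuple belongs to $L_k$. Letting the perturbation vanish proves the claim.

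Let $b_i$ be uniform on $\{1,\ldots,n\}\setminus\{i\}$. Distinct $b_i$ have total variation distance $1/(n-1)$, and $c/(n-1)<\beta$. For every $\nu$, averaging gives a $k$ with $\nu(\operatorname{supp}b_k)\le1-1/n$. By the claim, $z=(b_k,b_1,\ldots,b_n)$ belongs to $T_n$, and $z_{\le k}\in L_k$. Thus $\ell_k^+(z,\nu)\ge1/n$. Uniform weights in (4) give $R\ge1/n^2$. $\square$

**Short lists do not detect this obstruction.** Take $\mathsf D_\varphi=\operatorname{TV}$ and a list of length $n$ with $n\beta<1$. Define $m$ and $(p^r,q^r)$ as in Part II. By (13), $p^r(\operatorname{supp}b_i)\ge1-\beta-o(1)$ for every $i\le m$. A union bound shows that these supports have a common element. The last paragraph of Part II then shows that the list contributes zero to (3), and hence to (4).

## F Proof of the rates for the unsolvable cases

Since $R\le V\le1$, it suffices in the first two parts to prove $R\ge1$. Both parts apply to prediction and to verification.

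**Part I: Passive or testing candidates.** Let $b$ be the source of the empty fiber. Given $\delta$, every sufficiently large $g$ has a candidate source $q$ with $F(q)=\{g\}$ and $d(q,b)<\delta$. For a passive source, delay the appearance of $g$. Choose $p$ with the same fiber. Then $(p,q)\in L_1$ and $\ell(p,\nu)=1-\nu(g)$. Letting $g\to\infty$ gives $R=1$.

**Part II: Active candidates and infinite fibers, with a passive or active ground truth.** Let $E$ be the set of repetition-free infinite sequences in $\mathcal Y$. These sequences belong to both modes. Any finite prefixes of two members of $E$ extend to members of $E$ with the same range. For that range, take the union of the two prefixes and an arbitrarily distant tail of $\mathbb N$.

Induction gives $E^{k+1}\subseteq T_k$. The same extensions show that, for $z\in E^{n+1}$,
$$\ell_k^+(z,\nu)\ge1-\nu(F(p))-\nu(F(q_k)).$$
Choose $b_1,\ldots,b_n\in E$ with disjoint ranges, and use uniform weights. Given $\nu$, let $p$ enumerate a tail of arbitrarily small $\nu$-mass. Then (4) gives $R\ge1-1/n$ for every $n$.

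**Part III: Finite-fiber verification with a passive ground truth and active candidates.** Let $b_1$ have fiber $\{1\}$, let $b_2$ have empty fiber, and let $p$ consist entirely of pauses. Delayed streams for $\{1\}$ show that $(p,b_1)\in T_1$. Hence $z=(p,b_1,b_2)\in L_2$, with
$$\ell_1^+(z,\nu)\ge1-\nu(1),\qquad \ell_2^+(z,\nu)\ge1-\nu(\bot).$$
Equal weights give $R\ge1/2$.

For the upper bound, each active source of a finite fiber is isolated in $Q$, because its first repetition determines it. Given a list $b$, choose $\delta$ to isolate that list. If $(p,b)_{\le k}\in L_k$, then (1) and isolation imply $F(b_k)=F(p)\subseteq F(b_i)$ for all $i<k$. The ground-truth fibers occurring in (3) therefore form a finite chain under inclusion.

If all these fibers are empty, answer $\bot$. Otherwise choose with equal probabilities between $\bot$ and an element of the smallest nonempty one. The loss is at most $1/2$ at every point in (3). Thus $V\le1/2$, and $V=R=1/2$. $\square$
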